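# Exact Convergence Rates of the Fixed-Penalty Augmented Lagrangian Method for Semidefinite Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the outer iterates $X^k$ of the Newton-CG augmented Lagrangian method of Zhao, Sun and Toh, with Rockafellar's stopping criteria and a penalty parameter eventually equal to a constant $\sigma$. Assuming only that the semidefinite program in the variable $X$ has an optimal solution, we prove that the method either terminates or has an exact Q-factor $\theta=\lim\|X^{k+1}-\overline X\|/\|X^k-\overline X\|$. If the relative tolerances are $O(k^{-1-\beta})$ for some $\beta>0$, then $X^k-\overline X$ equals $\theta^k(H+o(1))$ when $0<\theta<1$ and $k^{-\nu}(H+o(1))$ when $\theta=1$, where $H\ne0$ and $\nu>0$ is rational. If the solution mapping is calm with modulus $a$, then $\theta\le a/(a+\sigma)$. This improves the classical factor $a/\sqrt{a^2+\sigma^2}$, and it is attained when the solution is unique and $a$ is the least modulus. Under Slater's condition, we describe the positive rates by an explicit eigenvalue problem and derive consequences for the multipliers.

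**Keywords:** Semidefinite programming, Augmented Lagrangian, Rate of convergence, Semialgebraic functions, Gradient conjecture.

## 1 Introduction

Write $\mathcal S^n$ for the space of real symmetric matrices of order $n$, with the trace inner product, and $\mathcal S^n_+$ for its positive semidefinite cone. Given $C\in\mathcal S^n$, $b\in\Re^m$ and a linear map $\mathcal A:\mathcal S^n\to\Re^m$, put $S(y):=\mathcal A^*y-C$ and consider the semidefinite programming (SDP) pair

$$(D)\quad\min\{b^{\rm T}y\mid S(y)\succeq0\},\qquad\quad(P)\quad\max\{\langle C,X\rangle\mid\mathcal A(X)=b,\ X\succeq0\}.$$

With $\Pi$ denoting the projection onto $\mathcal S^n_+$, the augmented Lagrangian of $(D)$ is

$$L_\sigma(y,X)=b^{\rm T}y+\frac1{2\sigma}\big(\|\Pi(X-\sigma S(y))\|^2-\|X\|^2\big).\tag{1}$$

Let $\varphi_k:=L_{\sigma_k}(\cdot,X^k)$. The Newton-CG augmented Lagrangian (NCGAL) method of Zhao, Sun and Toh [25] computes

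$$y^{k+1}\approx\arg\min\varphi_k,\qquad X^{k+1}=\Pi(X^k-\sigma_kS(y^{k+1})).\tag{2}$$

Its inner solver is stopped by Rockafellar's criteria

$$(A)\quad\varphi_k(y^{k+1})-\inf\varphi_k\le\frac{\epsilon_k^2}{2\sigma_k},\qquad(B)\quad\varphi_k(y^{k+1})-\inf\varphi_k\le\frac{\delta_k^2}{2\sigma_k}\|X^{k+1}-X^k\|^2,$$

where $\{\epsilon_k\}$ and $\{\delta_k\}$ are nonnegative and summable. The penalty parameter may be multiplied by a fixed factor only while it is below a threshold, so it is eventually a constant $\sigma$.

The main convergence result of [25], Theorem 4.2, assumes Slater's condition for both problems and an extended strict constraint qualification. These hypotheses make the solution $\overline X$ of $(P)$ unique and the solution mapping Lipschitz continuous at the origin, with some modulus $a_g$. The conclusion for $\{X^k\}$ is

$$\limsup_{k\to\infty}\frac{\|X^{k+1}-\overline X\|}{\|X^k-\overline X\|}\le\frac{a_g}{\sqrt{a_g^2+\sigma^2}}.\tag{3}$$

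The factor in (3) comes from Rockafellar's proximal point theory [19, 20], and later work has mostly weakened the hypotheses. Luque [16] allowed multiple solutions. Cui, Sun and Toh [9, 10] worked under calmness, or equivalently quadratic growth, and verified it under strict complementarity. Rockafellar [21] obtained Q-linear convergence to one particular solution with a tighter stopping rule. Liao, Ding and Zheng [15] proved linear convergence of both sequences to their solution sets under strict complementarity and a boundedness assumption. Their factor is $(1+\sigma\mu)^{-1/2}$, where $\mu$ is the quadratic growth constant. For nonlinear SDP, see [22, 24]. Without any regularity, the results of Attouch and Bolte [1] bound the error of the exact method by a geometric sequence or by a power of $k$.

All of these results are upper bounds. Exact factors are classical when the iteration map is smooth [2], but for SDP smoothness can fail in the absence of strict complementarity. Kang and Yang [12] recently studied the slow local dynamics of the alternating direction method at such points.

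In this paper we determine the leading term of the error in (2) whenever $(P)$ has a solution. We assume neither Slater's condition, uniqueness, strict complementarity nor a growth condition. Unless the method terminates, the ratio in (3) has a limit $\theta$. If

$$\delta_k=O(k^{-1-\beta})\quad\text{for some }\beta>0,\tag{4}$$

which includes the exact method, and if $\theta>0$, then for some $H\neq0$,

$$X^k=\overline X+\theta^k(H+o(1))\quad(\theta<1),\qquad X^k=\overline X+k^{-\nu}(H+o(1))\quad(\theta=1).\tag{5}$$

The dual infeasibility has a matching expansion. Under the hypotheses of [25], we replace the right side of (3) by $a_g/(a_g+\sigma)$ and show that this is best possible on every instance when $a_g$ is the least modulus. The same upper bound holds under calmness alone. Under quadratic growth we obtain $(1+\sigma\mu)^{-1}$, the square of the factor in [15].

The convergence of directions in (5) is a discrete counterpart of Thom's gradient conjecture, proved for analytic gradient flows by Kurdyka, Mostowski and Parusiński [14]. Choi and Hung [7] obtained rates and directions for evolution equations. From [14] we borrow characteristic exponents, a Łojasiewicz inequality on small spheres, and the form of the control function in Section 3.3. Our setting differs in that the underlying function is not twice differentiable, the steps are discrete and inexact, and we also need the limiting direction of the steps. In the geometric case we use the monotonicity of Rayleigh quotients, familiar from nonlinear power methods [5], and we absorb errors into a Lyapunov function as in [6].

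Section 2 rewrites (2) as a gradient iteration and prepares the semialgebraic tools. Section 3 analyzes this iteration. Section 4 gives the convergence theorems for the NCGAL method, and Section 5 concludes.

## 2 Preliminaries

The following assumption is in force throughout.

**Assumption 1.** The solution set $\Omega$ of $(P)$ is nonempty, the sequence (2) satisfies $(A)$ and $(B)$, and $\sigma_k=\sigma>0$ for all large $k$.

Relations involving $k$ are asserted for all sufficiently large $k$.

### 2.1 Reduction to a gradient iteration

Let $f(X):=\max(P)-\langle C,X\rangle$ if $X$ is feasible for $(P)$, and $f(X):=+\infty$ otherwise. The subdifferential $\partial f$ is the operator called $T_g$ in [25]. Let

$$T(X):=\arg\min_Z\{\sigma f(Z)+\tfrac12\|Z-X\|^2\}$$

be the proximal mapping, which is nonexpansive. By (2) and Moreau's decomposition,

$$S^{k+1}:=S(y^{k+1})-(X^k-X^{k+1})/\sigma\quad\text{satisfies}\quad S^{k+1}\succeq0,\quad S^{k+1}X^{k+1}=0.\tag{6}$$

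The next identity is a form of [20, Proposition 6].

**Lemma 2.1.** *One has*

$$\varphi_k(y^{k+1})-\inf\varphi_k=\langle S^{k+1},T(X^k)\rangle+\frac1{2\sigma}\|X^{k+1}-T(X^k)\|^2.\tag{7}$$

*Proof.* Minimizing $\varphi_k$ is the Lagrangian dual of maximizing $\langle C,Z\rangle-\|Z-X^k\|^2/(2\sigma)$ over the feasible set of $(P)$. The latter problem is solved by $T(X^k)$. Its objective has compact upper level sets, so its value is upper semicontinuous in $b$ and there is no duality gap. Hence the quadratic function

$$Z\mapsto b^{\rm T}y^{k+1}-\langle S(y^{k+1}),Z\rangle-\|Z-X^k\|^2/(2\sigma)$$

equals $\inf\varphi_k$ at $T(X^k)$. At $X^{k+1}$ it has value $\varphi_k(y^{k+1})$ and gradient $-S^{k+1}$. Expanding it about $X^{k+1}$ and using (6) gives (7). $\square$

Both terms on the right of (7) are nonnegative, so $(A)$ gives $\sum\|X^{k+1}-T(X^k)\|<\infty$. A proximal point sequence with summable errors converges to a minimizer if one exists [19, Theorem 1]. Thus $X^k\to\overline X$ for some $\overline X\in\Omega$. Define

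$$\psi(x):=\min_Z\{\sigma f(Z)+\tfrac12\|Z-\overline X-x\|^2\},\qquad x\in\mathcal S^n.\tag{8}$$

This function is convex and nonnegative, with zero set $\Omega-\overline X$. Its gradient $\nabla\psi(x)=\overline X+x-T(\overline X+x)$ is Lipschitz continuous with modulus 1. Put

$$x_k:=X^k-\overline X,\qquad r_k:=\|x_k\|,\qquad g_k:=\nabla\psi(x_k),\qquad u_k:=\psi(x_k)+\tfrac12\|g_k\|^2.$$

By $(B)$ and (7), the error $e_k:=X^{k+1}-T(X^k)$ satisfies $\|e_k\|\le\delta_k(\|g_k\|+\|e_k\|)$. Therefore

$$x_{k+1}=x_k-g_k+e_k,\qquad\|e_k\|\le\varepsilon_k\|g_k\|,\qquad\varepsilon_k:=2\delta_k.\tag{9}$$

If $g_k=0$ for a large $k$, the sequence equals $\overline X$ from then on, and we say that it *terminates*. Otherwise $r_k$, $\|g_k\|$ and $\psi(x_k)$ are positive, and we set $w_k:=x_k/r_k$.

**Lemma 2.2.** *The following inequalities hold:*

$$\|g_k\|^2\le u_k\le\langle g_k,x_k\rangle\le r_k^2,\qquad u_k\le2\psi(x_k),\tag{10}$$

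$$\|g_{k+1}\|\le(1+\varepsilon_k)\|g_k\|,\qquad u_k-u_{k+1}\ge(1-2\varepsilon_k)\|g_k\|^2.\tag{11}$$

*Proof.* A convex function with 1-Lipschitz gradient satisfies [18, Theorem 2.1.5]

$$\psi(x)\ge\psi(z)+\langle\nabla\psi(z),x-z\rangle+\tfrac12\|\nabla\psi(x)-\nabla\psi(z)\|^2.\tag{12}$$

The choices $(x,z)=(x_k,0)$ and $(0,x_k)$, together with $\|g_k\|\le r_k$, give (10). Since $T$ is nonexpansive,

$$\|\nabla\psi(x_k-g_k)\|=\|T(X^k)-T(T(X^k))\|\le\|g_k\|,$$

and the first part of (11) follows from (9). Finally, (12) with $(x,z)=(x_k,x_{k+1})$ reads $u_k\ge u_{k+1}+\|g_k\|^2-\langle g_{k+1},e_k\rangle$, which gives the second part. $\square$

We shall use the standard summation argument of Łojasiewicz three times.

**Lemma 2.3.** *Let $\rho\in(0,1)$, $\kappa>0$, $E_k>0$ and $\pi_k,d_k\ge0$. If $E_k-E_{k+1}\ge\pi_kd_k$ and $E_k^\rho\le\kappa d_k$, then $\sum_{j\ge k}\pi_j\le\kappa E_k^{1-\rho}/(1-\rho)$.*

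*Proof.* By concavity, $E_k^{1-\rho}-E_{k+1}^{1-\rho}\ge(1-\rho)E_k^{-\rho}(E_k-E_{k+1})\ge(1-\rho)\pi_k/\kappa$. Now sum. $\square$

### 2.2 Two estimates for semialgebraic functions

We use the following standard facts [3, 11].

* Sets and functions defined from semialgebraic ones by first-order formulas are semialgebraic. In particular, $T$ and $\psi$ are semialgebraic.
* A semialgebraic family of nonempty sets has a semialgebraic selection. A point in the closure of a semialgebraic set is the endpoint of a semialgebraic curve in that set (curve selection).
* A semialgebraic function of one variable is piecewise $C^1$ and monotone. In a semialgebraic family, the number of pieces is uniformly bounded.
* As $t\downarrow0$, a semialgebraic function $\phi$ either vanishes identically, or satisfies $\phi(t)\sim ct^l$ and $t\phi'(t)/\phi(t)\to l$ with $c\ne0$ and $l$ rational (Puiseux expansion).

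We also use the Łojasiewicz gradient inequality [13]: there is $\rho_0\in(0,1)$ such that $\psi(x)^{\rho_0}=O(\|\nabla\psi(x)\|)$ as $x\to0$.

For $x\ne0$, let $\nabla^\perp F(x)$ be the component of $\nabla F(x)$ orthogonal to $x$. The next two lemmas are versions of estimates in [14], which we prove in the form needed here.

**Lemma 2.4.** *Let $F$ be $C^1$ and semialgebraic on $\mathcal S^n\setminus\{0\}$, and let $\gamma\in\Re$. There are $\rho,\alpha,\tau\in(0,1)$ such that*

$$|F(x)-\gamma|^\rho\le\|x\|\,\|\nabla^\perp F(x)\|+\|x\|^\alpha\quad\text{if }0<\|x\|\le1,\ |F(x)-\gamma|\le\tau.\tag{13}$$

*The inequality persists if $\rho$ is increased or $\alpha$ is decreased.*

*Proof.* For $r>0$ and $t\in\Re$, let

$$\Gamma(r,t):=r+\min\{r\|\nabla^\perp F(x)\|\ :\ \|x\|=r,\ F(x)=t\},$$

with $\min\emptyset=\infty$. Where $\Gamma$ is finite, choose a semialgebraic minimizer $rw(r,t)$. The coordinates of $w(r,\cdot)$ are bounded by 1 and have a uniformly bounded number of monotone $C^1$ pieces. Hence $\int\|\partial_tw\|\,dt$ is bounded independently of $r$. Differentiating $F(rw(r,t))=t$ and using $\partial_tw\perp w$ gives $1\le\Gamma\|\partial_tw\|$. Thus $\int dt/\Gamma(r,t)$ is bounded independently of $r$.

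The limit $\chi(t):=\lim_{r\downarrow0}1/\Gamma(r,t)\in[0,\infty]$ exists and is semialgebraic. It is integrable by Fatou's lemma. Its Puiseux expansions on the two sides of $\gamma$ therefore give $\rho,\tau\in(0,1)$ with $\chi(t)<|t-\gamma|^{-\rho}$ for $0<|t-\gamma|\le\tau$.

For such $t$, let $r_0(t)$ be the largest number in $(0,1]$ such that $\Gamma(r,t)>|t-\gamma|^\rho$ for all $r<r_0(t)$. This function is positive and semialgebraic. After decreasing $\tau$, we have $r_0(t)\ge|t-\gamma|^K$ for some $K\ge1$.

Now let $r=\|x\|$ and $t=F(x)\ne\gamma$. If $r<r_0(t)$, then $|t-\gamma|^\rho\le r+r\|\nabla^\perp F(x)\|$. Otherwise $|t-\gamma|^\rho\le r^{\rho/K}$. So (13) holds with $\alpha=\rho/K$. $\square$

If $\psi(x)>0$, convexity gives $\langle\nabla\psi(x),x\rangle\ge\psi(x)$, and we define

$$N(x):=\frac{\langle\nabla\psi(x),x\rangle}{\psi(x)}\ge1,\qquad s(x):=\frac{\|x\|\,\|\nabla^\perp\psi(x)\|}{\langle\nabla\psi(x),x\rangle}.\tag{14}$$

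Thus $s(x)$ is the tangent of the angle between $x$ and $\nabla\psi(x)$.

**Lemma 2.5.** *Let $M>0$ and $\mathcal W:=\{x\mid\psi(x)>0,\ s(x)\le M\}$. There are a finite set $\mathcal L$ of rational numbers and constants $\omega,\kappa>0$ such that, for every $x\in\mathcal W$ near $0$, some $l\in\mathcal L$ satisfies*

$$|N(x)-l|\le\|x\|^\omega,\qquad\kappa^{-1}\le\psi(x)/\|x\|^l\le\kappa.$$

*Proof.* Any semialgebraic curve in $\mathcal W$ tending to 0 can be written near its end as $x(r)=rw(r)$ with $\|w(r)\|=1$. By Puiseux expansion, $rw'(r)\to0$ and $\psi(x(r))\sim cr^l$, with $c>0$ and $l$ rational. Since $w'\perp w$,

$$l+o(1)=r\frac{d}{dr}\log\psi(x(r))=N(x(r))\big(1+O(M\|rw'(r)\|)\big).$$

Hence $N(x(r))\to l$.

Let $\mathcal L\subset[1,\infty]$ be the set of cluster values of $N(x)$ as $x\to0$ in $\mathcal W$. Curve selection, applied to the graph of $1/N$ over $\mathcal W$, shows that each of them is finite and rational. A semialgebraic set of rational numbers is finite.

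The supremum of ${\rm dist}(N(x),\mathcal L)$ over $x\in\mathcal W$ with $\|x\|\le r$ is semialgebraic in $r$ and tends to 0. This gives the first estimate. If the second failed, curve selection would produce a curve in $\mathcal W$ on which $N\to l$ while $\psi/r^l$ tends to $0$ or $\infty$. The first paragraph excludes this. $\square$

## 3 Asymptotic Analysis of the Outer Iteration

In this section we assume that the sequence does not terminate.

### 3.1 Existence of the Q-factor

Since $T$ is semialgebraic and nonexpansive, the limit

$$J(x):=\lim_{t\downarrow0}\big(T(\overline X+tx)-\overline X\big)/t$$

exists, uniformly on the unit sphere. The map $J$ is semialgebraic, nonexpansive and positively homogeneous. The uniform error is a semialgebraic function of $t$, so for some $\omega>0$,

$$x-\nabla\psi(x)=J(x)+O(\|x\|^{1+\omega}).\tag{15}$$

The left side is the gradient of the convex function $\frac12\|x\|^2-\psi(x)$. Rescaling and passing to the limit shows that $J$ is the gradient of the convex function $\frac12R$, where $R(x):=\langle J(x),x\rangle$, and that

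$$\psi(x)=\tfrac12\big(\|x\|^2-R(x)\big)+o(\|x\|^2).\tag{16}$$

For $\|w\|=1$, firm nonexpansiveness of $T$ gives $\|J(w)\|^2\le R(w)\le\|J(w)\|\le1$. Put

$$\zeta(w):=\|J(w)-R(w)w\|,\qquad z(w):=J(w)/\|J(w)\|\quad(\text{if }J(w)\neq0).$$

Convexity of $R$ and the identity $\zeta^2=\|J\|^2-R^2$ yield

$$R(z(w))\ge2\|J(w)\|-R(w)\ge R(w)+\zeta(w)^2.\tag{17}$$

Apply Lemma 2.4 to $F(x)=R(x/\|x\|)$ and let $\|x\|\to0$. For every $\gamma$ we obtain $\rho,\tau\in(0,1)$ such that

$$|R(w)-\gamma|^\rho\le2\zeta(w)\quad\text{if }\|w\|=1,\ |R(w)-\gamma|\le\tau.\tag{18}$$

Consequently the set $\Theta:=\{R(w)\mid\|w\|=1,\ \zeta(w)=0\}\subset[0,1]$ of eigenvalues of $J$ has no accumulation point, and so is finite.

**Lemma 3.1.** *Let $c>0$ and $c\notin\Theta$. There is $\tau>0$ with the following property. If $0<\|x\|\le\tau$, $R(x/\|x\|)\ge c$ and $\|e\|\le\tau\|x\|$, then $x':=x-\nabla\psi(x)+e$ is nonzero and $R(x'/\|x'\|)>c$.*

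*Proof.* On the compact set $\{\|w\|=1,\ R(w)\ge c\}$ we have $\|J(w)\|\ge c$ and $R(w)+\zeta(w)^2>c$. By (17), $R(z(w))$ exceeds $c$ there by a fixed margin. By (15), $x'/\|x\|=J(x/\|x\|)+O(\tau^\omega+\tau)$. The claim follows for small $\tau$. $\square$

**Proposition 3.2.** *There is $\theta\in\Theta$ such that $R(w_k)\to\theta$ and $r_{k+1}/r_k\to\theta$. Every cluster point $w$ of $\{w_k\}$ satisfies $J(w)=\theta w$.*

*Proof.* By (9) and (15),

$$x_{k+1}/r_k=J(w_k)+O(r_k^\omega+\varepsilon_k).\tag{19}$$

Let $\theta:=\limsup R(w_k)$. If $\theta=0$, then $J(w_k)\to0$ and all assertions follow.

Otherwise take $c\in(0,\theta)\setminus\Theta$. The inequality $R(w_k)\ge c$ holds infinitely often, hence eventually by Lemma 3.1. Since $\Theta$ is finite, $R(w_k)\to\theta$. Now (17) and (19) give $R(w_{k+1})\ge R(w_k)+\zeta(w_k)^2-o(1)$, so $\zeta(w_k)\to0$. Thus $J(w_k)-\theta w_k\to0$, and (19) completes the proof. $\square$

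### 3.2 The geometric case

**Proposition 3.3.** *Suppose that $0<\theta<1$ and (4) holds. Then $\theta^{-k}x_k$ converges to a nonzero matrix.*

*Proof.* Write $R_k=R(w_k)$, $\zeta_k=\zeta(w_k)$ and $z_k=z(w_k)$. Since $r_k$ decays geometrically and $R_k\to\theta>0$, (19) and the definition of $\zeta$ give

$$\|w_{k+1}-z_k\|=O(k^{-1-\beta}),\qquad\|z_k-w_k\|=O(\zeta_k).\tag{20}$$

The function $\zeta$ is Lipschitz continuous on the sphere, so $\zeta(z_k)=O(\zeta_k)$. By convexity, and because $w_{k+1}$ and $z_k$ have unit norm,

$$R_{k+1}\ge R(z_k)+2\langle J(z_k),w_{k+1}-z_k\rangle\ge R(z_k)-2\zeta(z_k)\|w_{k+1}-z_k\|-\|w_{k+1}-z_k\|^2.$$

With (17) and (20), this gives $R_{k+1}-R_k\ge\frac12\zeta_k^2-O(k^{-2-2\beta})$. Set

$$E_k:=\theta-R_k+k^{-1-\beta},\qquad d_k:=\zeta_k+k^{-1-\beta/2}.$$

Then $E_k-E_{k+1}\ge\frac12\zeta_k^2+\frac12k^{-2-\beta}\ge\frac14d_k^2$. Since $E_k\to0$, it follows that $E_k>0$.

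Use (18) with $\gamma=\theta$, increasing $\rho<1$ so that $(1+\beta)\rho\ge1+\beta/2$. We obtain $E_k^\rho\le2d_k$, and Lemma 2.3 yields $\sum\zeta_k<\infty$. By (20), $\{w_k\}$ converges.

Inequality (18) also gives $\sum|R_k-\theta|<\infty$. Since $R_k\le\|J(w_k)\|\le R_k+\zeta_k$, (19) shows that $\sum|r_{k+1}/r_k-\theta|<\infty$. Hence $\theta^{-k}r_k$ has a finite positive limit. $\square$

### 3.3 The sublinear case

When $\theta=1$, the map $J$ fixes all limiting directions and no longer determines the speed. We compare $u_k$ with powers of $r_k$ instead.

**Proposition 3.4.** *Suppose that $\theta=1$ and (4) holds. Then there are $H\ne0$ and a rational $\nu>0$ such that*

$$k^\nu x_k\to H,\qquad k^{\nu+1}(x_k-x_{k+1})\to\nu H.$$

*The number $\nu$ belongs to a finite set depending only on $\psi$.*

*Proof.* **Step 1: a basic inequality.** By (9) and (10), $r_{k+1}\le(r_k^2-\|g_k\|^2)^{1/2}+\varepsilon_kr_k$. Since $\theta=1$, we get $\|g_k\|/r_k\to0$, and then $u_k/r_k^2\to0$ by (10).

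The Łojasiewicz gradient inequality, (10), (11) and Lemma 2.3 give $r_k\le2\sum_{j\ge k}\|g_j\|=O(u_k^{1-\rho_0})$. That is,

$$r_k^{p_0}=O(u_k),\qquad p_0:=1/(1-\rho_0).\tag{21}$$

Define

$$h_k:=\frac{\langle g_k,x_k\rangle}{r_k^2},\qquad s_k:=s(x_k),\qquad Q_k:=\frac{\langle g_k,x_k\rangle}{u_k}(1+s_k^2).$$

Then $h_k\to0$ and $Q_k\ge1+s_k^2$. Moreover,

$$\|g_k\|/r_k=h_k(1+s_k^2)^{1/2}\le h_kQ_k,\qquad\|g_k\|^2/u_k=h_kQ_k.$$

By (11), $\log(u_{k+1}/u_k)\le-(1-2\varepsilon_k)h_kQ_k$. Also,

$$r_{k+1}\ge\langle x_{k+1},w_k\rangle\ge r_k\big(1-h_k-\varepsilon_k\|g_k\|/r_k\big).$$

Using $-\log(1-t)\le t+t^2$ for small $t\geq 0$, we obtain

$$\log(r_k/r_{k+1})\le h_k+\varepsilon_k\|g_k\|/r_k+4\|g_k\|^2/r_k^2\le h_k+(\varepsilon_k+4u_k/r_k^2)h_kQ_k.$$

Let $G_k(l):=\log(u_k/r_k^l)$. For all $l\in[0,p_0+1]$ it follows that

$$G_{k+1}(l)-G_k(l)\le h_k\big[l-(1-\eta_k)Q_k\big],\qquad\eta_k=O(\varepsilon_k+u_k/r_k^2)\to0,\tag{22}$$

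where $\eta_k$ does not depend on $l$.

**Step 2: the exponent.** Put $M:=2\sqrt{p_0+1}$, and call $k$ *radial* if $s_k\le M$. For nonradial $k$, the bracket in (22) is at most $-s_k^2/4$. There are infinitely many radial indices. Otherwise $G_k(p_0+1)$ would be bounded above, contrary to (21).

For radial $k$, let $l_k\in\mathcal L$ be given by Lemma 2.5. Since $\|g_k\|^2=N(x_k)^2(1+s_k^2)\psi(x_k)^2/r_k^2$, along radial indices we have

$$\frac{u_k}{\psi(x_k)}=1+O\Big(\frac{u_k}{r_k^2}\Big),\qquad Q_k=l_k(1+s_k^2)+O\Big(r_k^\omega+\frac{u_k}{r_k^2}\Big),\qquad G_k(l_k)=O(1).\tag{23}$$

Let $\ell_k:=\log u_k/\log r_k$ and $p:=\limsup\ell_k$. By (10) and (21), $2\le p\le p_0$. By (23), $\ell_k=l_k+o(1)$ along radial indices.

Fix $l\in(0,p)\setminus\mathcal L$. Suppose that $k$ is large and $\ell_k\ge l$, that is, $G_k(l)\le0$. If $k$ is radial, finiteness of $\mathcal L$ forces $l_k$ to exceed $l$ by a fixed amount, so the bracket in (22) is negative. It is also negative if $k$ is nonradial. In both cases $G_{k+1}(l)\le0$. Hence $\ell_k\ge l$ eventually, and therefore $\ell_k\to p$.

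It follows that $p\in\mathcal L$ and that $l_k=p$ for all large radial $k$. Thus $G_k:=G_k(p)$ is bounded along radial indices. Since $u_k/r_k^2\to0$, we have $p>2$.

Decrease $\omega$ so that $\omega<1$ and $2+2\omega<p$. Then $\|g_k\|^2\le u_k\le r_k^{2+2\omega}$, and so $r_{k+1}\ge r_k(1-2r_k^\omega)$. This gives $r_{k+1}^{-\omega}\le r_k^{-\omega}+O(1)$, whence $1/k=O(r_k^\omega)$. By (4), both $\varepsilon_k$ and $\eta_k$ are $O(r_k^\omega)$. From (22) and (23), for radial and nonradial indices alike,

$$G_{k+1}-G_k\le h_k\big(-s_k^2/4+O(r_k^\omega)\big).\tag{24}$$

**Step 3: convergence of the directions.** By (10), $\|x_k-g_k\|^2\le(1-h_k)r_k^2$. Hence $r_{k+1}/r_k\le1-h_k/2+\varepsilon_kh_k(1+s_k)$. For any $\alpha\in(0,\omega/2)$, concavity gives

$$r_{k+1}^{2\alpha}-r_k^{2\alpha}\le\alpha h_kr_k^{2\alpha}\big(-1+2\varepsilon_k(1+s_k)\big).$$

Add this to (24), and use $2r_k^{2\alpha}s_k\le r_k^{4\alpha}+s_k^2$ and $\varepsilon_k\to0$. With $d_k:=s_k+r_k^\alpha$, we find $c>0$ such that

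$$(G_k+r_k^{2\alpha})-(G_{k+1}+r_{k+1}^{2\alpha})\ge c\,h_kd_k^2.\tag{25}$$

The sequence $G_k+r_k^{2\alpha}$ decreases and is bounded along radial indices, so it converges. Consequently

$$u_k/r_k^p\to\gamma\quad\text{for some }\gamma\in(0,\infty).\tag{26}$$

Apply Lemma 2.4 to $F(x):=\psi(x)/\|x\|^p$ and this $\gamma$, taking $\rho\ge1/2$ and $\alpha<\omega/2$. By (25), $E_k:=G_k-\log\gamma+r_k^{2\alpha}$ decreases strictly to 0.

We claim that $E_k^\rho=O(d_k)$. This is clear for nonradial $k$, where $d_k\ge M$. For radial $k$, (23) gives $F(x_k)=e^{G_k}(1+O(r_k^\omega))$. Hence $F(x_k)\to\gamma$ along these indices, and

$$E_k=O\big(|F(x_k)-\gamma|+r_k^{2\alpha}\big),\qquad r_k\|\nabla^\perp F(x_k)\|=s_kN(x_k)F(x_k)=O(s_k).$$

The claim now follows from (13) and $2\rho\ge1$.

By (25) and Lemma 2.3, $\sum h_kd_k<\infty$. The component of $g_k/r_k$ orthogonal to $w_k$ has norm $h_ks_k$, and $\|e_k\|/r_k\le\varepsilon_kh_k(1+s_k)=O(h_kd_k)$. Therefore

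$$x_{k+1}/r_k=(1-h_k)w_k+O(h_kd_k).$$

Since $h_k\to0$, we get $\|w_{k+1}-w_k\|=O(h_kd_k)$. Thus $w_k$ converges to some $w$ with $\|w\|=1$.

**Step 4: the gradients.** Fix $t>1$ and let $j$ be the largest index below $k$ with $r_j\ge tr_k$. As $k\to\infty$, we have $j\to\infty$, and $r_j/r_k\to t$ because $\theta=1$. By (11) and summability of $\{\varepsilon_i\}$, we have $\|g_k\|\le(1+o(1))\|g_i\|$ uniformly for $j\le i\le k$. Hence, by (11) and (9),

$$u_j-u_k\ge(1-o(1))\|g_k\|\sum_{i=j}^{k-1}\|g_i\|\ge(1-o(1))\|g_k\|(r_j-r_k).$$

By (26), $\limsup\|g_k\|/r_k^{p-1}\le\gamma(t^p-1)/(t-1)$. Letting $t\downarrow1$ gives

$$\limsup\|g_k\|/r_k^{p-1}\le p\gamma.\tag{27}$$

Since $p>2$, it follows that $\|g_k\|^2=o(r_k^p)$ and $\psi(x_k)\sim\gamma r_k^p$.

Next fix $t\in(0,1)$ and let $j$ be the smallest index above $k$ with $r_j\le tr_k$. Then $r_j/r_k\to t$, and Step 3 gives $x_k-x_j=r_k((1-t)w+o(1))$. By convexity, $\langle g_k,x_k-x_j\rangle\ge\psi(x_k)-\psi(x_j)$. In view of (27),

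$$\liminf\langle g_k,w\rangle/r_k^{p-1}\ge\gamma(1-t^p)/(1-t).$$

Letting $t\uparrow1$ and comparing with (27), we conclude that $g_k/r_k^{p-1}\to p\gamma w$.

**Step 5: conclusion.** By (9), $x_k-x_{k+1}=r_k^{p-1}(p\gamma w+o(1))$, and so $r_k-r_{k+1}\sim p\gamma r_k^{p-1}$. Therefore $r_{k+1}^{2-p}-r_k^{2-p}\to p(p-2)\gamma$, which gives $r_k^{2-p}\sim p(p-2)\gamma k$. Both limits in the proposition follow with

$$\nu:=1/(p-2),\qquad H:=\big(p(p-2)\gamma\big)^{-\nu}w.$$

Finally, $p\in\mathcal L$, and $\mathcal L$ depends only on $\psi$. $\square$

## 4 The Rate of the Newton-CG Augmented Lagrangian Method

We now state the main result.

**Theorem 4.1.** *Let Assumption 1 hold. Then $X^k$ converges to some $\overline X\in\Omega$. Either the sequence terminates, in which case we put $\theta:=0$, or the limit*

$$\theta:=\lim_{k\to\infty}\frac{\|X^{k+1}-\overline X\|}{\|X^k-\overline X\|}\in[0,1]$$

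*exists. If (4) also holds, then:*

*(i) If $0<\theta<1$, there is $H\ne0$ such that*

$$X^k=\overline X+\theta^k(H+o(1)),\qquad X^k-X^{k+1}=(1-\theta)\theta^k(H+o(1)).$$

*(ii) If $\theta=1$, there are $H\ne0$ and a rational $\nu>0$ such that*

$$X^k=\overline X+k^{-\nu}(H+o(1)),\qquad X^k-X^{k+1}=\nu k^{-\nu-1}(H+o(1)).$$

*The numbers $\theta$ and $\nu$ belong to finite sets determined by the data, $\sigma$ and $\overline X$.*

*Proof.* Convergence was shown in Section 2.1. The rest follows from Propositions 3.2, 3.3 and 3.4. $\square$

**Remark 1.** By (6), $(X^k-X^{k+1})/\sigma$ is the dual infeasibility $\mathcal A^*y^{k+1}-C-S^{k+1}$ monitored in [25]. Parts (i) and (ii) give its leading term.

They also justify Aitken-type extrapolation. Let $(Z_0,Z_1,Z_2)$ be $(X^k,X^{k+1},X^{k+2})$ in case (i) and $(X^k,X^{2k},X^{4k})$ in case (ii). Put $t:=\|Z_2-Z_1\|/\|Z_1-Z_0\|$. Substitution shows that

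$$Z_2+\frac t{1-t}(Z_2-Z_1)=\overline X+o(\|Z_2-\overline X\|).$$

Next we sharpen (3). Call $(\partial f)^{-1}$ *calm at $\overline X$ with modulus $a\geq0$* if

$${\rm dist}(X,\Omega)\le a\|U\|\quad\text{whenever }U\in\partial f(X)\text{ and }(X,U)\text{ is near }(\overline X,0).\tag{28}$$

Under the hypotheses of [25, Theorem 4.2], this holds with $\Omega=\{\overline X\}$ and $a=a_g$. The following theorem does not need (4).

**Theorem 4.2.** *Let Assumption 1 hold, and let $\overline X$ and $\theta$ be as in Theorem 4.1.*

*(i) If (28) holds, then $\theta\le a/(a+\sigma)$.*

*(ii) If $f(X)\ge\frac\mu2{\rm dist}(X,\Omega)^2$ near $\overline X$ for some $\mu>0$, then $\theta\le1/(1+\sigma\mu)$.*

*(iii) Suppose that $\Omega=\{\overline X\}$, and let $a_*\in[0,\infty]$ be the infimum of the moduli in (28). There is an open set of starting points, containing feasible points of $(P)$, from which the exact iteration $X^{k+1}=T(X^k)$ has $\theta=a_*/(a_*+\sigma)$. This quotient is read as 1 if $a_*=\infty$.*

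*Proof.* (i) Since $\nabla\psi(x)/\sigma\in\partial f(T(\overline X+x))$, (28) gives

$${\rm dist}(\overline X+x,\Omega)\le(1+a/\sigma)\|\nabla\psi(x)\|\quad\text{for small }x.\tag{29}$$

By convexity, $\psi(x)\le\|\nabla\psi(x)\|\,{\rm dist}(\overline X+x,\Omega)$, so $u_k=O(\|g_k\|^2)$. By (11), $u_k$ decays geometrically. So does $r_k\le2\sum_{j\ge k}u_j^{1/2}$, and hence $\theta<1$.

We may assume $\theta>0$. By Proposition 3.2 there is $w$ with $\|w\|=1$ and $J(w)=\theta w$. By (15), $\nabla\psi(tw)=t(1-\theta)w+o(t)$. For $Z\in\Omega$, monotonicity gives $\langle\nabla\psi(tw),tw-(Z-\overline X)\rangle\ge0$. Dividing by $t$ and letting $t\downarrow0$, we obtain $\langle w,Z-\overline X\rangle\le0$. Thus

$${\rm dist}(\overline X+tw,\Omega)=t\quad\text{for all }t\ge0.\tag{30}$$

Taking $x=tw$ in (29) and letting $t\downarrow0$ yields $1\le(1+a/\sigma)(1-\theta)$, which is (i).

(ii) For $U\in\partial f(X)$ we have $f(X)\le\|U\|\,{\rm dist}(X,\Omega)$, so (28) holds with $a=2/\mu$. We may therefore assume $0<\theta<1$ and take $w$ as above. The point $Y_t:=T(\overline X+tw)$ equals $\overline X+t\theta w+o(t)$. By (8) and (16),

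$$\sigma f(Y_t)=\psi(tw)-\tfrac12\|\nabla\psi(tw)\|^2=\tfrac12\theta(1-\theta)t^2+o(t^2).$$

By (30), ${\rm dist}(Y_t,\Omega)=\theta t+o(t)$. The growth condition gives $\theta(1-\theta)\ge\sigma\mu\theta^2$, which is (ii).

(iii) Let $\theta_*$ be the maximum of $R$ on the unit sphere. By (17), $\|J(x)\|\le\theta_*\|x\|$ for all $x$.

Let $U\in\partial f(X)$ and $x:=X-\overline X+\sigma U$, so that $X=T(\overline X+x)$. As $(X,U)\to(\overline X,0)$, (15) gives

$$\|X-\overline X\|\le(\theta_*+o(1))\|x\|,\qquad\sigma\|U\|\ge(1-\theta_*-o(1))\|x\|.$$

If $\theta_*<1$, it follows that $a_*\le\sigma\theta_*/(1-\theta_*)$. In all cases, $\theta_*\ge a_*/(a_*+\sigma)$.

In view of (i), it remains to find starting points for which $\theta=\theta_*$. If $\theta_*=0$, every point qualifies. Otherwise choose $c\in(0,\theta_*)$ with $[c,\theta_*)\cap\Theta=\emptyset$, and take $\tau$ from Lemma 3.1. The nonempty open set

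$$\{\overline X+x\mid0<\|x\|<\tau,\ R(x/\|x\|)>c\}$$

is mapped into itself by $T$. In particular, it contains feasible points. A sequence started there does not terminate and converges to the unique solution $\overline X$. By Proposition 3.2, its factor lies in $\Theta\cap[c,\theta_*]$, so it equals $\theta_*$. $\square$

**Remark 2.** For $\sigma=a$, the factor drops from $1/\sqrt2$ to $1/2$. This gain is not available for general maximal monotone operators. If the operator is $1/a$ times a planar rotation through a right angle, every proximal step multiplies the norm by exactly $a/\sqrt{a^2+\sigma^2}$.

To express $\theta$ through the data and to study $\{y^k\}$, we now assume the generalized Slater condition of [25]:

$$\mathcal A\text{ is onto, and }\mathcal A(\widehat X)=b\text{ for some }\widehat X\succ0.\tag{31}$$

The solution set of $(D)$ is then the nonempty compact set $\mathcal M=\{y\mid S(y)\succeq0,\ S(y)\overline X=0\}$. Choose an orthonormal basis in which $\overline X={\rm diag}(\Lambda,0)$ with $\Lambda\succ0$, and partition matrices accordingly. The critical cone of $(P)$ at $\overline X$ is

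$$\mathcal C:=\{D\mid\mathcal A(D)=0,\ D_{22}\succeq0,\ \langle C,D\rangle=0\}.$$

With $\overline X^\dagger$ denoting the pseudo-inverse, define the closed convex function

$$q(D):=\max_{y\in\mathcal M}2\langle S(y),D\overline X^\dagger D\rangle\quad(D\in\mathcal C),\qquad q(D):=+\infty\quad(D\notin\mathcal C).\tag{32}$$

This is the function in the second order condition of [25, Proposition 2.1]. It is known to be the second epi-derivative of $f$ (see [4, 17]), and the next lemma is the corresponding formula for the proximal mapping (see [23, Chapter 13]). We include the short proof.

**Lemma 4.3.** *Under (31), $J(x)=\arg\min_D\{\sigma q(D)+\|D-x\|^2\}$.*

*Proof.* Let $f_t(D):=2f(\overline X+tD)/t^2$. For bounded $D$ and small $t>0$, the condition $\overline X+tD\succeq0$ is equivalent to

$$D_{22}\succeq tD_{21}(\Lambda+tD_{11})^{-1}D_{12}.\tag{33}$$

If $\overline X+tD$ is feasible, then $f_t(D)=-2\langle C,D\rangle/t=2\langle S(y)_{22},D_{22}\rangle/t$ for every $y\in\mathcal M$. These two facts show that $\liminf f_t(D_t)\ge q(D)$ whenever $t\downarrow0$ and $D_t\to D$.

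Conversely, let $D\in\mathcal C$ and $B:=D_{21}\Lambda^{-1}D_{12}$. Consider the problem

$$\inf\{-2\langle C,W\rangle\mid\mathcal A(W)=0,\ W_{22}\succeq B\}.$$

A large multiple of $\widehat X-\overline X$ is strictly feasible. The dual problem is to maximize $2\langle S(y)_{22},B\rangle$ over $y\in\mathcal M$, so the optimal value is $q(D)$. Given $\eta>0$, choose a strictly feasible $W$ with $-2\langle C,W\rangle\le q(D)+\eta$. For small $t$, the matrix $D+tW$ satisfies (33), and $f_t(D+tW)=-2\langle C,W\rangle\le q(D)+\eta$.

The minimizer of $\sigma f_t+\|\cdot-x\|^2$ is $(T(\overline X+tx)-\overline X)/t$, which tends to $J(x)$. The two estimates show that $J(x)$ minimizes $\sigma q+\|\cdot-x\|^2$. $\square$

**Theorem 4.4.** *Let Assumption 1, (4) and (31) hold, and use the notation of Theorem 4.1.*

*(i) If $\theta>0$, then $H\in\mathcal C$ and*

$$\theta=\frac1{1+\sigma\lambda},\qquad2\lambda H\in\partial q(H),\qquad\lambda=\frac{q(H)}{\|H\|^2}\le\|\overline X^\dagger\|_2\max_{y\in\mathcal M}\|S(y)\|_2.$$

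*(ii) If the inner problems are solved exactly and the sequence does not terminate, then $\theta>0$.*

*(iii) The sequence $\{y^k\}$ is bounded, and its cluster points lie in $\mathcal M$. If $0<\theta<1$, each of them attains the maximum in (32) for $D=H$. In that case $\{y^k\}$ converges whenever the maximizer is unique.*

*(iv) Suppose that $\theta>0$ and that $\overline X$ is nondegenerate, that is, $\mathcal A\{D\mid D_{22}=0\}=\Re^m$. Then $\mathcal M=\{\bar y\}$, and $y^k=\bar y+t_k(\xi+o(1))$ for some $\xi\in\Re^m$, possibly zero. Here $t_k=\theta^k$ if $\theta<1$ and $t_k=k^{-\nu}$ if $\theta=1$.*

*Proof.* (i) By Proposition 3.2, $J(H)=\theta H$. By Lemma 4.3 and homogeneity, this means $2(1-\theta)H\in\sigma\theta\,\partial q(H)$. Put $\lambda:=(1-\theta)/(\sigma\theta)$. Euler's identity gives $q(H)=\lambda\|H\|^2$. The upper bound follows from (32) and $2\|H_{12}\|^2\le\|H\|^2$.

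(ii) Here $X^{k+1}$ is feasible and $g_k\in\sigma\partial f(X^{k+1})$. Hence

$$0\le-\sigma\langle C,x_{k+1}\rangle=\sigma f(X^{k+1})\le\langle g_k,x_{k+1}\rangle\le r_kr_{k+1}.$$

Every cluster point $w$ of $\{w_k\}$ therefore lies in $\mathcal C$, so $q(w)<\infty$. The function $t\mapsto\sigma t^2q(w)+(1-t)^2$ has a negative derivative at 0. By Lemma 4.3, $J(w)\ne0$, and thus $\theta>0$.

(iii) Let $Y^k:=T(X^k)$ and $U^k:=(X^k-X^{k+1})/\sigma\to0$. By (7) and $(B)$, $\langle S^{k+1},Y^k\rangle=o(r_k^2)$. For any feasible $Z$ we have $\mathcal A(Y^k-Z)=0$, so (6) gives

$$\langle S^{k+1},Z\rangle=\langle C+U^k,Y^k-Z\rangle+o(r_k^2).\tag{34}$$

Taking $Z=\widehat X\succ0$ shows that $\{S^k\}$ is bounded. Since $\mathcal A^*$ is injective, $\{y^k\}$ is bounded. By (6), its cluster points lie in $\mathcal M$.

Now let $0<\theta<1$ and $t:=\theta^{k+1}$. Then $U^k=t(\lambda H+o(1))$ and $Y^k-\overline X=t(H+o(1))$. By (8) and (16),

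$$-\langle C,Y^k-\overline X\rangle=f(Y^k)=\sigma^{-1}\big(\psi(x_k)-\tfrac12\|g_k\|^2\big)=t^2\big(\tfrac12\lambda\|H\|^2+o(1)\big).$$

Thus (34) with $Z=\overline X$ gives $2\langle S^{k+1},\overline X\rangle/t^2\to\lambda\|H\|^2=q(H)$. On the other hand, $S^{k+1}\overline X=-S^{k+1}x_{k+1}$ by (6), so

$$\langle S^{k+1},\overline X\rangle={\rm tr}(\overline X^\dagger\,\overline XS^{k+1}\overline X)=\langle S^{k+1},x_{k+1}\overline X^\dagger x_{k+1}\rangle.$$

Dividing by $t^2$ and passing to a subsequence with $y^{k+1}\to\hat y$, we obtain $2\langle S(\hat y),H\overline X^\dagger H\rangle=q(H)$.

(iv) Let $\bar y\in\mathcal M$. By [25, Proposition 3.2], nondegeneracy implies that $\sigma\mathcal AW\mathcal A^*$ is positive definite for every $W$ in the Clarke Jacobian of $\Pi$ at $\overline X-\sigma S(\bar y)$. Clarke's inverse function theorem [8, Theorem 7.1.1] therefore applies to the map $(X,y)\mapsto(X,\nabla_yL_\sigma(y,X))$.

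For $(X,v)$ near $(\overline X,0)$, the equation $\nabla_yL_\sigma(y,X)=v$ thus has a locally unique solution $Y(X,v)$, which is Lipschitz continuous in $(X,v)$. The solution set of this equation is convex, so the solution is globally unique. In particular, $\mathcal M=\{\bar y\}$. Being Lipschitz continuous and semialgebraic, $Y$ is directionally differentiable.

Finally, $\nabla\varphi_k(y^{k+1})=b-\mathcal A(X^{k+1})=-\mathcal A(e_k)=o(t_k)$. Hence $(y^{k+1}-\bar y)/t_k$ converges to the derivative of $Y$ at $(\overline X,0)$ in the direction $(H,0)$. Since $t_{k+1}/t_k\to\theta>0$, the assertion follows. $\square$

**Remark 3.** After (9), Sections 2 and 3 use only that $f$ is closed, convex and semialgebraic. Theorems 4.1 and 4.2 therefore hold for any proximal point sequence for such a function that satisfies (9) and converges to a minimizer.

## 5 Conclusion and future work

For every solvable problem $(P)$, the NCGAL method with an eventually constant penalty either terminates or has an exact Q-factor. When this factor is positive and the tolerances satisfy (4), the error and the dual infeasibility each have a single nonzero leading term, which is geometric or a rational power of $k$. Under calmness, the factor is at most $a/(a+\sigma)$.

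We do not know whether (4) can be weakened to summability in the expansions. We have proved convergence of the whole sequence $\{y^k\}$ only in the cases of Theorem 4.4(iii) and (iv), and we have not estimated the cost of the inner Newton-CG iterations.
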